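# Beyond Exact Invariance: Sharp Stability of Quotient-Space Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

When many outputs express the same hypothesis, an exploration bonus should not distinguish among them. Gong et al. (2026) proved that a bonus is exactly invariant to all redistributions among equivalent outputs if and only if it is a function of the quotient distribution. We strengthen this to a sharp quantitative theorem. Assume only that moving probability between two equivalent outputs changes the bonus by at most $\varepsilon$. If the bonus is the expected score of $L$ rollouts, then no redistribution changes it by more than $L\cot(\pi/4L)\,\varepsilon$. This constant is independent of the size of the output space and is exactly optimal. For scores in $[0,1]$ and $\varepsilon\le1/2$, we determine the worst case for every quotient map, up to absolute constants:
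$$\min\{1,\ R\varepsilon,\ L^2\varepsilon,\ L\varepsilon\log(1/\varepsilon)\},$$
where $R$ counts the redundant outputs. It suffices to test the hypothesis on empirical distributions of $O(L^3)$ outputs, and this order is necessary. We also determine the worst-case bias of the kernel Rényi estimator of Gong et al., reducing its dependence on the bandwidth $h$ from $e^{2/h}$ to the optimal $e^{1/(2h)}$.

## 1 Introduction

A verifier can accept many different descriptions of one mechanism. In metabolic model repair, for example, adding an irrelevant reaction edit produces a new output but no new hypothesis. Gong et al. (2026) address this by reducing each repair to a canonical *core*. Their main result (their Theorem 4.1) says that an exploration functional is invariant to redistribution within cores if and only if it depends only on the distribution of cores.

That theorem requires exact equality under every redistribution, and it gives no conclusion if the equalities hold only approximately. Small violations may accumulate, because one redistribution can involve exponentially many repairs. We therefore ask: *if no single exchange of equivalent repairs matters much, how far can a bonus be from a quotient functional?*

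For a bonus computed from a finite rollout group, the group size controls the answer. Its expectation is a polynomial of low degree, and a uniformly small polynomial cannot react strongly to a small mass. The effects of many exchanges therefore add up in proportion to the mass moved, however many exchanges there are.

We make three contributions.

- **Sharp Stability of Quotient Factorization:** We bound the global failure of invariance by its failure on single pairs. The bound has the exact constant for general scores and the exact order, for every core map, for bounded scores (Theorem 4.1). The theorem of Gong et al. is the case $\varepsilon=0$.

- **Finite Audits and Consequences for Training:** We reduce the hypothesis to finitely many tests on sparse policies, at the optimal resolution $\Theta(L^3)$ (Theorem 4.2). Approximate invariance also controls policy gradients, and a small redundancy penalty makes the optimal policies exactly those of the quotient problem (Corollary 4.3).

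- **Optimal Finite-Group Bias:** We show that the worst-case bias of the kernel Rényi estimator has order $\log(1+e^{1/(2h)}/L)$ for $h\le1$ (Theorem 4.4).

## 2 Background and Related Work

**Exploration over equivalence classes.** Semantic entropy groups outputs by meaning (Kuhn et al., 2023), and SetPO scores the diversity of a rollout group with a kernel (Li et al., 2026). The closest work is Gong et al. (2026), whose setting we adopt. Expected group scores are polynomials in the policy (Halmos, 1946), a structure recently used to design group objectives (Tajwar et al., 2026; Mohri et al., 2026). Our question is one of stability in the sense of Hyers (1941). We know of no earlier quantitative version of the factorization theorem.

**Polynomial inequalities in high dimension.** Markov-type inequalities give dimension-free influence bounds on the cube (Bačkurs and Bavarian, 2014; Filmus et al., 2016). Bernasconi et al. (2026) give a dimension-free Lipschitz bound on the simplex. These results control variation by the range of a polynomial, whereas our functionals may have large range and only their response to single exchanges is small.

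Our proofs borrow the following ideas.

- Lemma A.1(a) is a classical extremal property of Chebyshev polynomials, of Schur type (see Borwein and Erdélyi, 1995).
- The three-lines argument for polynomials with bounded coefficients follows Borwein, Erdélyi and Kós (1999) and Polyanskiy, Suresh and Wu (2017).
- The scale $1/(L\log L)$, and the use of Chebyshev polynomials to reach it, come from entropy estimation (Valiant and Valiant, 2011; Wu and Yang, 2016).

**Discretization and kernel sums.** The standard bounds for grid approximation of a degree-$L$ polynomial on the simplex carry the factor $\binom{2L-1}{L}L^L$ (de Klerk et al., 2006; 2015). We obtain cubic dependence by applying the interpolation argument that Zhandry (2012) developed for small-range distributions. Our matching example imitates the collision algorithm of Brassard, Høyer and Tapp (1998). The variance estimate behind Theorem 4.4 uses positive semidefiniteness as in Backurs et al. (2021).

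## 3 Preliminaries and Problem Formulation

**Repairs and cores.** Let $\mathcal F$ be a finite set of repairs. A *core map* is any $\kappa:\mathcal F\to\mathcal F$ with $\kappa\circ\kappa=\kappa$. Its image $\mathcal M$ is the set of cores, and repairs with the same core are *equivalent*. Every partition of $\mathcal F$ arises in this way. Put $R=|\mathcal F|-|\mathcal M|$.

A policy $\pi\in\Delta(\mathcal F)$ induces the law $q_\pi$ of $\kappa(E)$. Since cores are repairs, $q_\pi$ is itself a policy. In $\cot(\pi/4L)$ and in numerical constants, $\pi$ has its usual meaning.

**Exploration functionals.** A functional is a map $\mathfrak D:\Delta(\mathcal F)\to\mathbb R$. It is an *$L$-rollout functional* if
$$\mathfrak D(\pi)=\mathbb E\,f(E_1,\dots,E_L),\qquad E_i\overset{\text{iid}}{\sim}\pi,$$
for some score $f:\mathcal F^L\to\mathbb R$. It is *normalized* if $f$ can be chosen with values in $[0,1]$.

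By homogenizing with $\sum_E\pi(E)=1$, the $L$-rollout functionals are exactly the polynomials of degree at most $L$ on the simplex. For such a functional, $\mathfrak D(q_\pi)$ is the expectation of the same score applied to the sampled cores.

**Local and global defects.** A *transfer* from $E$ to an equivalent repair $E'$ is a move
$$(1-t)\nu+t\delta_E\ \longrightarrow\ (1-t)\nu+t\delta_{E'},\qquad \nu\in\Delta(\mathcal F),\ t\in[0,1].$$
Let $\operatorname{loc}(\mathfrak D)$ be the supremum of the absolute change in $\mathfrak D$ over single transfers, and let
$$\operatorname{glob}(\mathfrak D)=\sup\{|\mathfrak D(\pi)-\mathfrak D(\pi')|:\ q_\pi=q_{\pi'}\}.$$
The global defect measures the distance to quotient functionals:
$$\inf_{\overline{\mathfrak D}}\sup_\pi|\mathfrak D(\pi)-\overline{\mathfrak D}(q_\pi)|=\tfrac12\operatorname{glob}(\mathfrak D),\qquad \sup_\pi|\mathfrak D(\pi)-\mathfrak D(q_\pi)|\le\operatorname{glob}(\mathfrak D).\tag{1}$$
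The identity follows from the triangle inequality and from taking $\overline{\mathfrak D}(q)$ to be the midrange of $\mathfrak D$ on $\{\pi:q_\pi=q\}$. The inequality holds because $q_{q_\pi}=q_\pi$. Our problem is to bound $\operatorname{glob}$ in terms of $\operatorname{loc}$.

## 4 Methodology

### 4.1 From Pairwise Invariance to Quotient Factorization

**The rollout budget limits the accumulation of local defects.** For $\varepsilon>0$, write $\ell=\max\{2,\log(1/\varepsilon)\}$.

**Theorem 4.1 (Sharp stability of quotient exploration).** *Let $\kappa$ be any core map and suppose $\operatorname{loc}(\mathfrak D)\le\varepsilon$.*

*(i) For an arbitrary functional, $\operatorname{glob}(\mathfrak D)\le R\varepsilon$.*

*(ii) If $\mathfrak D$ is an $L$-rollout functional and $q_\pi=q_{\pi'}$, then*
$$|\mathfrak D(\pi)-\mathfrak D(\pi')|\le\Lambda\,\varepsilon\,\|\pi-\pi'\|_{\rm TV},\qquad \Lambda=L\cot\frac{\pi}{4L}\le\frac4\pi L^2.\tag{2}$$
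*For each $L$, no smaller constant makes $\operatorname{glob}(\mathfrak D)\le\Lambda\operatorname{loc}(\mathfrak D)$ true for all core maps and all $L$-rollout functionals.*

*(iii) If $\mathfrak D$ is also normalized and $\varepsilon>0$, then (2) holds with $\Lambda=6L\ell$ as well.*

*(iv) Let $\omega_{\kappa,L}(\varepsilon)$ be the supremum of the global defect over normalized $L$-rollout functionals with local defect at most $\varepsilon$. For every $\kappa$, every $L\ge1$ and every $0<\varepsilon\le1$,*
$$2^{-12}\min\{1,R\varepsilon,L^2\varepsilon,L\ell\varepsilon\}\ \le\ \omega_{\kappa,L}(\varepsilon)\ \le\ 6\min\{1,R\varepsilon,L^2\varepsilon,L\ell\varepsilon\}.$$

At $\varepsilon=0$, part (i) and (1) give $\mathfrak D(\pi)=\mathfrak D(q_\pi)$ for every invariant functional. The converse is immediate, so this recovers the theorem of Gong et al.

For $\varepsilon>0$, the error in (ii) and (iii) does not grow with the number or sizes of the equivalence classes. Part (iv) shows that some restriction on $\mathfrak D$ is needed for this: as $L\to\infty$, only the bound $\min\{1,R\varepsilon\}$ survives. The proof is in Appendices A.1 and A.2.

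### 4.2 Sparse Audits and Policy Optimization

**Finitely many tests certify the hypothesis.** Let $\Delta_N$ be the set of empirical distributions of $N$ repairs. Let $\operatorname{loc}_N(\mathfrak D)$ be the largest absolute change over the finitely many transfers with both endpoints in $\Delta_N$.

**Theorem 4.2 (Optimal audit resolution).**

*(i) Every $L$-rollout functional satisfies $\operatorname{loc}(\mathfrak D)\le2\operatorname{loc}_N(\mathfrak D)$ whenever $N\ge14L^3$.*

*(ii) Let $L\ge3$, $r=\lfloor(L-1)/2\rfloor$ and $N\ge r$. If $R\ge1$ and $|\mathcal F|$ is sufficiently large in terms of $L$ and $N$, some $L$-rollout functional has*
$$\operatorname{loc}_N(\mathfrak D)\le1,\qquad \operatorname{loc}(\mathfrak D)\ge\tfrac13\exp\sqrt{r^3/N}.$$

Thus a constant-factor audit, uniformly in $|\mathcal F|$, requires $N$ of order $L^3$, and that order suffices.

**Approximate invariance can yield exact quotient optimization.** The canonicalization of Gong et al. deletes one edit at a time and restarts after each deletion. Hence a repair $E\notin\mathcal M$ has a successor $E^-$, with one edit fewer and the same core. Their redundancy penalty is $\operatorname{red}(E)=|E|-|\kappa(E)|$.

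**Corollary 4.3 (Gradients and optimal policies).** *Let $\mathfrak D$ be an $L$-rollout functional, and let $\Lambda$ be any constant available for it in Theorem 4.1(ii) or (iii).*

*(i) Suppose $\operatorname{loc}(\mathfrak D)\le\varepsilon$. For any differentiable, strictly positive policy $\pi_\theta$ with Fisher matrix $F_\theta$, and any direction $v$,*
$$\left|v^\top\nabla_\theta\bigl[\mathfrak D(\pi_\theta)-\mathfrak D(q_{\pi_\theta})\bigr]\right|\le L\Lambda\varepsilon\sqrt{v^\top F_\theta v}.$$

*(ii) For the canonicalization above, suppose only that transfers from $E$ to $E^-$ change $\mathfrak D$ by at most $\varepsilon$. Let the utility $U$ be constant on equivalence classes, and let $\beta>0$ and $\eta>\beta\Lambda\varepsilon$. Then the maximizers of*
$$\mathbb E_\pi U+\beta\mathfrak D(\pi)-\eta\,\mathbb E_\pi\operatorname{red}\quad\text{over }\Delta(\mathcal F)$$
*are exactly the maximizers of $\mathbb E_qU+\beta\mathfrak D(q)$ over $\Delta(\mathcal M)$.*

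Both results are proved in Appendix A.3.

### 4.3 Finite-Group Bias of the Rényi Kernel

**The required group size is of order $e^{1/(2h)}$.** The quotient bonus of Gong et al. uses the kernel $k(m,m')=e^{-(1-J(m,m'))/h}$, where $J$ is the Jaccard similarity of edit sets. For $L\ge2$ independent cores drawn from $q$, put
$$V=\mathbb E\,k(m_1,m_2),\qquad \widehat V=\frac1{L(L-1)}\sum_{i\ne j}k(m_i,m_j).$$
Let $b_L(h)$ be the supremum of the bias $\mathbb E[-\log\widehat V]+\log V$ over all finitely supported laws on edit sets. Their Theorem B.9 gives $b_L(h)\le(e^{1/h}-1)^2/(4L)$.

**Theorem 4.4 (Optimal finite-group bias).** *Put $u=e^{1/(2h)}/L$. For all $h>0$ and $L\ge2$,*
$$b_L(h)\le\min\{5u+4u^2,\ 16\log(1+u)\}.$$
*If $h\le1$, then also $b_L(h)\ge\frac1{320}\log(1+u)$.*

At their setting $h=0.25$, $L=32$, the bound falls from about $22.4$ to $1.37$. The proof is in Appendix A.4.

## 5 Case Study

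Score a rollout group by its fraction of distinct raw repairs. Then
$$\mathfrak D(\pi)=\frac1L\sum_E\bigl(1-(1-\pi(E))^L\bigr).$$
A transfer raises one summand and lowers another, so $\operatorname{loc}(\mathfrak D)\le1/L$. Yet a point mass scores $1/L$, while the uniform distribution on a large equivalence class scores almost $1$. This bonus passes every pairwise test at tolerance $1/L$ and has nearly the largest possible global defect.

Theorem 4.1(iv) locates the correct tolerance. As $L\to\infty$ with $R\ge L\log L$, tolerance $\varepsilon$ forces the global defect of every normalized bonus to vanish if and only if
$$\varepsilon=o\bigl(1/(L\log L)\bigr).$$

## 6 Conclusion

Quotient factorization is stable for finite-rollout bonuses, with an error independent of the size of the repair space. We determined the optimal error, the optimal resolution for testing the hypothesis, and the optimal order of the bias of the kernel Rényi bonus. Appendix B describes what remains open.

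## References

- A. Bačkurs and M. Bavarian. On the sum of $L_1$ influences. *CCC*, 2014.
- A. Backurs, P. Indyk, C. Musco and T. Wagner. Faster kernel matrix algebra via density estimation. arXiv:2102.08341, 2021.
- M. Bernasconi, M. Castiglioni, A. Celli and G. Farina. A unifying framework for quasi-polynomial optimization of fixed-degree polynomials. arXiv:2607.25693, 2026.
- P. Borwein and T. Erdélyi. *Polynomials and Polynomial Inequalities*. Springer, 1995.
- P. Borwein, T. Erdélyi and G. Kós. Littlewood-type problems on $[0,1]$. *Proc. London Math. Soc.*, 1999.
- G. Brassard, P. Høyer and A. Tapp. Quantum cryptanalysis of hash and claw-free functions. *LATIN*, 1998.
- E. de Klerk, M. Laurent and P. Parrilo. A PTAS for the minimization of polynomials of fixed degree over the simplex. *Theoret. Comput. Sci.*, 2006.
- E. de Klerk, M. Laurent and Z. Sun. An alternative proof of a PTAS for fixed-degree polynomial optimization over the simplex. *Math. Program.*, 2015.
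- Y. Filmus, H. Hatami, N. Keller and N. Lifshitz. On the sum of the $L_1$ influences of bounded functions. *Israel J. Math.*, 2016.
- X. Gong, H. Huang, W. Dai, J. Wang, L. Bai, X. Xiao, W. Zhao and S. Liang. Beyond action entropy: Quotient-space exploration for genome-scale metabolic model repair. arXiv:2610.11627, 2026.
- P. Halmos. The theory of unbiased estimation. *Ann. Math. Statist.*, 1946.
- W. Hoeffding. A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.*, 1948.
- D. Hyers. On the stability of the linear functional equation. *PNAS*, 1941.
- L. Kuhn, Y. Gal and S. Farquhar. Semantic uncertainty. *ICLR*, 2023.
- C. Li et al. SetPO: Set-level policy optimization for diversity-preserving LLM reasoning. arXiv:2602.01062, 2026.
- C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.
- M. Mohri, J. Schneider and Y. Zhong. Generalized distributional alignment games for unbiased answer-level fine-tuning. arXiv:2605.02435, 2026.
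- Y. Polyanskiy, A. T. Suresh and Y. Wu. Sample complexity of population recovery. *COLT*, 2017.
- F. Tajwar et al. Maximum likelihood reinforcement learning. arXiv:2602.02710, 2026.
- G. Valiant and P. Valiant. The power of linear estimators. *FOCS*, 2011.
- Y. Wu and P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inform. Theory*, 2016.
- M. Zhandry. How to construct quantum random functions. *FOCS*, 2012.

## A Theoretical Details

### A.1 Upper Bounds and the Exact Constant

**Notation and setup.** Let $T_d$ be the Chebyshev polynomial defined by $T_d(\cos\theta)=\cos d\theta$. For an $L$-rollout functional, define the *advantage*
$$A_\nu(E)=\frac{d}{dt}\mathfrak D\bigl((1-t)\nu+t\delta_E\bigr)\Big|_{t=0}.$$
The derivative of $\mathfrak D$ at $\nu$ in a direction $\xi$ with $\sum_E\xi(E)=0$ is $\sum_E\xi(E)A_\nu(E)$.

**Lemma A.1 (Slope of a small polynomial).** *Let $g$ be a real polynomial of degree at most $L$, with $g(0)=0$ and $|g|\le\varepsilon$ on $[0,1]$.*

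*(a) Then $|g'(0)|\le L\cot(\pi/4L)\,\varepsilon$.*

*(b) If $\varepsilon>0$ and $g(t)=\sum_j b_j\binom Ljt^j(1-t)^{L-j}$ with all $|b_j|\le1$, then $|g'(0)|\le6L\ell\varepsilon$.*

*Proof.* (a) Put $c=\cos(\pi/2L)$ and
$$P(t)=T_L\bigl(c-(1+c)t\bigr).\tag{3}$$
Then $P(0)=0$, $|P|\le1$ on $[0,1]$, and
$$|P'(0)|=\frac{(1+c)L}{\sin(\pi/2L)}=L\cot\frac{\pi}{4L}.$$
The points $t_j=(c-\cos(j\pi/L))/(1+c)$, for $1\le j\le L$, are increasing, lie in $(0,1]$, and satisfy $P(t_j)=(-1)^j$.

Lagrange interpolation of $g(t)/t$ at these points gives
$$g'(0)=\sum_j\frac{g(t_j)}{t_j}\,l_j,\qquad l_j=\prod_{i\ne j}\frac{t_i}{t_i-t_j}.$$
The sign of $l_j$ is $(-1)^{j-1}$. Applying the same formula to $P$ yields $\sum_j|l_j|/t_j=|P'(0)|$, which proves (a).

(b) The entire function $G(z)=g(\sin^2z)$ satisfies $|G|\le\varepsilon$ on the real line. For $z=x+iy$,
$$|G(z)|\le(|\sin z|^2+|\cos z|^2)^L=\cosh^L(2y)\le e^{2Ly^2}.$$
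Put $Y=\sqrt{\ell/(2L)}$. On $|y|=Y$ we have $|G|\le e^\ell\le\varepsilon e^{2\ell}$. Hadamard's three-lines theorem, applied in each half of the strip, gives
$$|G(x+iy)|\le\varepsilon e^{2\ell|y|/Y}\qquad(|y|\le Y).$$
Let $\rho=\pi Y/(2\ell)$, which is at most $Y$. The function $G(z)/z^2$ is entire and equals $g'(0)$ at the origin. The logarithm of its modulus is subharmonic, and the mean of $|y|$ on the circle $|z|=\rho$ is $2\rho/\pi$. Hence
$$|g'(0)|\le\frac{e^2\varepsilon}{\rho^2}=\frac{8e^2}{\pi^2}L\ell\varepsilon\le6L\ell\varepsilon.\qquad\square$$

**Lemma A.2 (Equivalent repairs have nearly equal advantages).** *Suppose every transfer from $E$ to $E'$ changes an $L$-rollout functional by at most $\varepsilon$. Then $|A_\nu(E)-A_\nu(E')|\le\Lambda\varepsilon$ for every $\nu$, with $\Lambda$ as in Theorem 4.1(ii), or as in (iii) if the functional is normalized.*

*Proof.* The polynomial
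$$g(t)=\mathfrak D((1-t)\nu+t\delta_E)-\mathfrak D((1-t)\nu+t\delta_{E'})$$
has degree at most $L$, vanishes at $0$, and is bounded by $\varepsilon$ on $[0,1]$. Its derivative at $0$ is $A_\nu(E)-A_\nu(E')$.

Condition on the number $j$ of rollouts drawn from the transferred mass. This writes $g$ in the form of Lemma A.1(b), with each $b_j$ a difference of two conditional expectations of $f$. For a normalized score, $|b_j|\le1$. Lemma A.1 now gives both claims. $\square$

*Proof of Theorem 4.1(i)–(iii).* Suppose $q_\pi=q_{\pi'}$. Within an equivalence class, choose a repair whose mass exceeds its target under $\pi'$ and one whose mass falls short. Transfer the smaller of the two discrepancies, and repeat.

Each transfer settles at least one coordinate permanently, and the last transfer in a class settles two. A class of size $n$ therefore needs at most $n-1$ transfers. At most $R$ are needed in total, which proves (i).

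This construction also gives
$$\pi-\pi'=\sum_st_s(\delta_{E_s}-\delta_{E'_s}),\qquad t_s>0,\qquad \sum_st_s=\|\pi-\pi'\|_{\rm TV},$$
with $E_s$ equivalent to $E'_s$. Writing $\nu_x=(1-x)\pi'+x\pi$, we obtain
$$\mathfrak D(\pi)-\mathfrak D(\pi')=\int_0^1\sum_st_s\bigl[A_{\nu_x}(E_s)-A_{\nu_x}(E'_s)\bigr]\,dx.\tag{4}$$
Lemma A.2 gives the inequalities in (ii) and (iii).

For optimality in (ii), take $n$ classes $\{a_j,b_j\}$ and put $w_j=\pi(a_j)+\pi(b_j)$. With $P$ from (3), define
$$\mathfrak D(\pi)=\frac12\sum_{j=1}^n\bigl(\pi(a_j)-\pi(b_j)\bigr)\frac{P(w_j)}{w_j}.$$
Since $P(0)=0$, this is a polynomial of degree at most $L$. A transfer of mass $t\le w_j$ within class $j$ changes it by $t|P(w_j)|/w_j\le1$.

The uniform policies on $\{a_1,\dots,a_n\}$ and on $\{b_1,\dots,b_n\}$ have the same core law. Their values differ by $n|P(1/n)|$, which tends to $L\cot(\pi/4L)$ as $n\to\infty$. $\square$

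### A.2 Matching Lower Bound for Every Core Map

The extremal score just constructed need not lie in $[0,1]$. We now use a damped polynomial with moderate coefficients, and then clip the resulting score.

**Lemma A.3 (A damped Fejér polynomial).** *Let $1\le d\le M$ be integers and put $n=2Md$. There are numbers $\phi(0)=1,\phi(1),\dots,\phi(d-1)$, each of modulus at most $8^d$, such that*
$$\Phi(t)=\sum_{j=0}^{d-1}\phi(j)\binom{M+d-1}{j}t^j(1-t)^{M+d-1-j}$$
*satisfies $\Phi(1/n)\ge2/5$, and satisfies $|\Phi(t)|\le1$ and $|t\Phi(t)|\le4/n$ on $[0,1]$.*

*Proof.* Put $\tau=2d/M$, so that $\tau/d^2=4/n$. Define
$$p(t)=\frac{1-T_d(1-2t/\tau)}{2d^2t/\tau},\qquad \Phi(t)=(1-t)^Mp(t).$$
The polynomial $p$ has degree $d-1$, and $p(0)=1$.

*Uniform bounds.* If $t=\tau\sin^2\theta$, then
$$p(t)=\frac{\sin^2d\theta}{d^2\sin^2\theta}\in[0,1],\qquad tp(t)\le\frac{\tau}{d^2}.$$
If $t=x\tau\le1$ with $x\ge1$, then $|T_d(1-2x)|\le(4x)^d$, so $|tp(t)|\le(\tau/d^2)(4x)^d$. Moreover,
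$$(1-t)^M\le e^{-2dx}\le(4x)^{-d}.$$
Thus $|t\Phi(t)|\le\tau/d^2$ and $|\Phi(t)|\le1/(xd^2)\le1$ in this range too.

*Value at $1/n$.* Here $\sin\theta=1/(2d)$ with $\theta\in[0,\pi/2]$, so $1/2\le d\theta\le\pi/4$. Hence $p(1/n)\ge4\sin^2(1/2)>4/5$. Also $(1-1/n)^M\ge1-M/n\ge1/2$.

*Coefficients.* All zeros of $p$ lie in $(0,\tau]$, so its coefficients $p_i$ alternate in sign. With $z=d/M=\tau/2\le1$,
$$\sum_i|p_i|z^i=p(-z)=\frac{T_d(2)-1}{d^2}\le4^d.$$
Write $p(t)=\sum_{j<d}c_jt^j(1-t)^{d-1-j}$. Then $\sum_jc_jy^j=\sum_ip_iy^i(1+y)^{d-1-i}$ as polynomials in $y$. Consequently $c_0=1$ and $\sum_j|c_j|z^j\le8^d$.

Finally, $\phi(j)=c_j/\binom{M+d-1}{j}$ and $\binom{M+d-1}{j}\ge z^{-j}$ for $j<d$. This gives $|\phi(j)|\le8^d$. $\square$

*Proof of Theorem 4.1(iv).* The upper bound follows from (i)–(iii) and $0\le\mathfrak D\le1$. For the lower bound, assume $R\ge1$ and put
$$Q=\min\{1/\varepsilon,\ R,\ L^2,\ L\ell\}.$$
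We need a global defect of at least $2^{-12}\varepsilon Q$. If $Q<4$, take $f=\varepsilon\mathbf 1[E_1=a]$, where $a$ lies in a class with at least two elements. Both defects then equal $\varepsilon$. From now on, assume $Q\ge4$.

*Parameters.* Set
$$M=\min\{\lfloor L/2\rfloor,\lfloor Q/4\rfloor\},\qquad d=\max\{1,\lfloor Q/(40M)\rfloor\},\qquad n=2Md.$$
Then $M\ge1$ and $Q/40\le n\le Q/2$.

If $d\ge2$, then $Q\ge80M$, which forces $M=\lfloor L/2\rfloor\ge L/3$. In that case
$$d\le\frac{3Q}{40L}\le\frac{\min\{L,\ell\}}{13}.\tag{5}$$
In all cases, $d\le M$ and $M+d\le L$.

A class of size $s$ contains $\lfloor s/2\rfloor\ge(s-1)/2$ disjoint pairs. Since $n\le R/2$, we can select $n$ disjoint equivalent pairs $\{a_j,b_j\}$.

*An unclipped score.* Use only the first $M+d$ rollouts. Let $\sigma$ equal $+1$ on each $a_j$, $-1$ on each $b_j$, and $0$ elsewhere. Let $N_i$ count the other rollouts in the same selected pair as $E_i$. Extend $\phi$ by zero to all integers $j\ge d$, and put
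$$S=\frac1{M+d}\sum_{i=1}^{M+d}\sigma(E_i)\,\phi(N_i).$$
Given that $E_i$ lies in pair $j$, the count $N_i$ is binomial with parameters $M+d-1$ and $w_j=\pi(a_j)+\pi(b_j)$. Hence
$$\mathbb ES=\sum_{j=1}^n\bigl(\pi(a_j)-\pi(b_j)\bigr)\Phi(w_j).$$
By Lemma A.3, $|\mathbb ES|\le1$, and each summand has modulus at most $4/n$. A transfer affects at most two summands. Comparing the uniform policies on the $a_j$ and on the $b_j$ as before, we get
$$\operatorname{loc}(\mathbb ES)\le16/n,\qquad \operatorname{glob}(\mathbb ES)\ge2\Phi(1/n)\ge4/5.\tag{6}$$

*Clipping.* Put $\lambda=\varepsilon n/16\le1/16$ and
$$f=\tfrac12+\tfrac12\operatorname{clip}(\lambda S,-1,1),\qquad \delta=\sup_\pi\mathbb E\,(|\lambda S|-1)_+.$$
We claim that $\delta\le\varepsilon/64$. If $d=1$, then $|S|\le1$ and $\delta=0$.

Suppose $d\ge2$. A pair containing more than $d$ rollouts contributes zero to $S$, so every pair contributes at most $d8^d/(M+d)$ in modulus. Changing one rollout affects at most two pairs, and therefore changes $S$ by at most $4d8^d/(M+d)$. The sum of the squares of these bounds is at most $W=2^{8d+4}/M$.

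McDiarmid's (1989) inequality gives $\mathbb P(|S-\mathbb ES|>x)\le2e^{-2x^2/W}$. Integrating, we obtain $\mathbb E(S-\mathbb ES)^4\le W^2$. Since $|\lambda\mathbb ES|\le1/2$ and $(|x|-1/2)_+\le x^4$,
$$\delta\le\lambda^4W^2\le\frac{\lambda^2\,2^{16d}}{M^2}=\frac{\varepsilon^2d^2\,2^{16d}}{64}\le\frac{\varepsilon^2\,2^{18d}}{64}.$$
By (5), $\ell\ge26$, so $\varepsilon=e^{-\ell}$ and $2^{18d}\le e^{13d}\le1/\varepsilon$. This proves the claim.

*Conclusion.* The normalized functional $\mathfrak D=\mathbb Ef$ is uniformly within $\delta/2$ of $\frac12+\frac\lambda2\mathbb ES$. By (6) and $n\ge2$,
$$\operatorname{loc}(\mathfrak D)\le\frac\varepsilon2+\delta\le\varepsilon,\qquad \operatorname{glob}(\mathfrak D)\ge\frac{\varepsilon n}{40}-\frac{\varepsilon}{64}\ge\frac{\varepsilon n}{64}\ge2^{-12}\varepsilon Q.\qquad\square$$

### A.3 Sparse Audits and Optimization

The next lemma is Zhandry's (2012) interpolation argument, written for the simplex.

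**Lemma A.4 (Cubic discretization).** *Let $G$ be a polynomial of degree at most $L$ on a probability simplex, with supremum norm $\|G\|$. Let $\widehat\mu_N$ be the empirical distribution of $N\ge L^3$ independent draws from $\mu$. Then*
$$|\mathbb EG(\widehat\mu_N)-G(\mu)|\le7L^3\|G\|/N.$$

*Proof.* Represent $G$ by a score $f$. For draws $X_1,\dots,X_r$ from $\mu$,
$$G(\widehat\mu_r)=r^{-L}\sum_{i_1,\dots,i_L=1}^r f(X_{i_1},\dots,X_{i_L}).$$
Group the index tuples by their pattern of equalities. With $x=1/r$, a pattern with $j$ blocks has total weight $x^{L-j}\prod_{i=1}^{j-1}(1-ix)$, and its expectation does not depend on $r$.

Thus $\mathbb EG(\widehat\mu_r)=\psi(1/r)$ for all $r\ge1$, where $\psi$ is a polynomial of degree less than $L$ with $\psi(0)=G(\mu)$. The polynomial $\chi(x)=(\psi(x)-\psi(0))/x$ satisfies $|\chi(1/r)|\le2r\|G\|$.

Define integers $r_L=1$ and $r_j=\lceil(j+1)^2r_{j+1}/j^2\rceil$ for $j<L$. Then $j^2r_j$ is nonincreasing in $j$, and $r_1\le\sum_{j\le L}j^2\le L^3$. For $0\le x\le1/r_1$, the $j$th Lagrange basis polynomial for the nodes $1/r_1,\dots,1/r_L$ has modulus at most
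$$\prod_{i\ne j}\left|1-\frac{r_i}{r_j}\right|^{-1}\le\prod_{i\ne j}\left|1-\frac{j^2}{i^2}\right|^{-1}=\frac{2(L!)^2}{(L-j)!\,(L+j)!}\le2.$$
Consequently
$$|\chi(1/N)|\le4\|G\|\sum_jr_j\le4L^3\|G\|\sum_jj^{-2}\le7L^3\|G\|.\qquad\square$$

*Proof of Theorem 4.2.* (i) Fix equivalent repairs $E,E'$ and add a symbol $*$ to $\mathcal F$. For $\mu\in\Delta(\mathcal F\cup\{*\})$, let $G(\mu)$ be the value of $\mathfrak D$ when the mass of $*$ is assigned to $E$, minus its value when that mass is assigned to $E'$.

This is a polynomial of degree at most $L$, and its values are the changes under transfers between $E$ and $E'$. If $\mu$ is an empirical distribution of $N$ points, both endpoints of the transfer lie in $\Delta_N$. Lemma A.4 gives
$$\|G\|\le\operatorname{loc}_N(\mathfrak D)+\tfrac12\|G\|.$$
Rearranging and maximizing over pairs proves (i).

(ii) Choose distinct equivalent repairs $a,b$. Put $\tau=r/N\le1$ and $B(w)=T_r(1+2\tau-2w)$. Define
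$$\mathfrak D_0(\pi)=\bigl(\pi(a)-\pi(b)\bigr)\sum_{E_1,\dots,E_r}\ \Bigl(\prod_{i=1}^r\pi(E_i)\Bigr)\,B\Bigl(\sum_{i=1}^r\pi(E_i)\Bigr),$$
where the sum runs over ordered tuples of distinct repairs outside $\{a,b\}$. Its degree is at most $2r+1\le L$.

For $\pi\in\Delta_N$, every tuple with nonzero weight has total mass in $[\tau,1]$, where $|B|\le1$. Hence on $\Delta_N$,
$$|\mathfrak D_0|\le\gamma:=\max_{0\le t\le1}t(1-t)^r.$$
So $\mathfrak D=\mathfrak D_0/(2\gamma)$ has $\operatorname{loc}_N(\mathfrak D)\le1$.

Now let $\nu$ be uniform on $\mathcal F\setminus\{a,b\}$, and transfer the maximizing mass $t=1/(r+1)$ from $a$ to $b$. As $|\mathcal F|\to\infty$, the absolute change in $\mathfrak D$ tends to
$$B(0)=T_r(1+2\tau)\ge\tfrac12(1+2\sqrt\tau)^r\ge\tfrac12e^{r\sqrt\tau}.$$
Since $r\sqrt\tau=\sqrt{r^3/N}$, this proves (ii). $\square$

*Proof of Corollary 4.3.* (i) The residual $\mathfrak R(\pi)=\mathfrak D(\pi)-\mathfrak D(q_\pi)$ is a polynomial of degree at most $L$, bounded by $\Lambda\varepsilon$. If $v^\top F_\theta v=0$, the policy has zero derivative along $v$ and the claim is immediate. Otherwise put $\pi=\pi_\theta$ and
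$$s(E)=\frac{v^\top\nabla_\theta\log\pi_\theta(E)}{\sqrt{v^\top F_\theta v}},$$
so that $\mathbb E_\pi s=0$ and $\mathbb E_\pi s^2=1$.

For every real $x$, the formula $\pi^x(E)=\pi(E)(\cos x+s(E)\sin x)^2$ defines a policy. The function $\mathfrak R(\pi^x)$ is a trigonometric polynomial of degree at most $2L$. Bernstein's inequality bounds its derivative by its degree times its supremum norm, hence by $2L\Lambda\varepsilon$. At $x=0$ the tangent to the curve is $2\pi(E)s(E)$. Dividing by $2$ and multiplying by $\sqrt{v^\top F_\theta v}$ proves (i).

(ii) The difference $\delta_E-\delta_{\kappa(E)}$ is a sum of $\operatorname{red}(E)$ differences of the form $\delta_C-\delta_{C^-}$. The integration in (4), with Lemma A.2 applied to these pairs, gives
$$|\mathfrak D(\pi)-\mathfrak D(q_\pi)|\le\Lambda\varepsilon\,\mathbb E_\pi\operatorname{red}.$$
Replacing $\pi$ by $q_\pi$ preserves utility and removes the penalty. It therefore increases the objective by at least $(\eta-\beta\Lambda\varepsilon)\,\mathbb E_\pi\operatorname{red}$, which is positive unless $\pi$ is supported on $\mathcal M$. On $\Delta(\mathcal M)$ the two objectives agree. $\square$

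### A.4 Bias of the Kernel Rényi Estimator

**Notation and setup.** Put $\alpha=e^{-1/h}$. The kernel is positive semidefinite, equals $1$ on the diagonal, and takes values in $[\alpha,1]$ (Gong et al., 2026, Proposition B.8). Let $X=\widehat V/V$ and $\varphi(x)=x-1-\log x\ge0$. Since $\mathbb EX=1$, the bias equals $\mathbb E\varphi(X)$.

*Proof of Theorem 4.4.*

*Upper bound.* Let $D(m)=\mathbb E_{m'}k(m,m')$. Cauchy–Schwarz in the feature space gives $D(m)\le\sqrt V$, so $\mathbb ED^2\le V^{3/2}$. Also $\mathbb Ek^2\le V$. Hoeffding's (1948) variance formula gives
$$\operatorname{Var}\widehat V=\frac{4(L-2)\operatorname{Var}D+2\operatorname{Var}k}{L(L-1)}\le\frac{4V^{3/2}}L+\frac{4V}{L^2}.$$
Write $s=V/\alpha\ge1$. Then $X\ge1/s$ and $\operatorname{Var}X\le4u/\sqrt s+4u^2/s$. For $x\ge1/s$, Taylor's formula yields
$$\varphi(x)=(x-1)^2\int_0^1\frac{(1-t)\,dt}{(1-t+tx)^2}\le(x-1)^2\int_0^1\frac{dt}{1-t+t/s}\le(x-1)^2(1+\log s).$$
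Together with $-\log X\le\log s$, this shows
$$\mathbb E\varphi(X)\le\min\left\{\log s,\ 4(1+\log s)\left(\frac u{\sqrt s}+\frac{u^2}s\right)\right\}.\tag{7}$$
Since $(1+\log s)/\sqrt s\le5/4$ and $(1+\log s)/s\le1$, the bias is at most $5u+4u^2$. For $u\le1$, this is at most $16\log(1+u)$.

For $u>1$, use the first bound in (7) when $s\le eu^2$. The second bound decreases for $s\ge e$, so when $s>eu^2$ it is at most its value at $eu^2$. In both cases the bias is at most $8(1+\log u)\le16\log(1+u)$.

*Lower bound.* Take pairwise disjoint nonempty edit sets. Give one of them mass $p$ and spread the remainder uniformly over the others, whose number tends to infinity. Because $\log\widehat V$ is bounded, the bias converges to that of
$$\widehat V=\alpha+(1-\alpha)\frac{K(K-1)}{L(L-1)},\qquad V=\alpha+(1-\alpha)p^2,\qquad K\sim\operatorname{Bin}(L,p).$$
Put $\rho=(1-\alpha)p^2/V$ and $Z=K-Lp$. Weighting the law of $K$ by $K(K-1)/(L(L-1)p^2)$ turns it into the law of $2+\operatorname{Bin}(L-2,p)$. It follows that
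$$\mathbb E[(X-1)Z]=2\rho(1-p),\qquad \mathbb E[(1+X)Z^2]\le(2Lp+4)(1-p).$$
Using $\varphi(x)\ge(x-1)^2/(2(1+x))$ and Cauchy–Schwarz, we get
$$\mathbb E\varphi(X)\ge\frac{\rho^2(1-p)}{Lp+2}.$$
Choose $p=\sqrt\alpha$. Then $Lp=1/u$ and $\rho=(1-\alpha)/(2-\alpha)$. For $h\le1$ we have $\rho^2(1-p)\ge1/20$, and hence
$$b_L(h)\ge\frac{u}{20(1+2u)}.$$
This is at least $\frac1{320}\log(1+u)$ when $u\le e^2$.

For $u>e^2$, choose $p=1/L$ instead. Then $\mathbb P(K\ge2)\le\binom L2p^2<1/2$. On the event $K\le1$, we have $1/X=V/\alpha\ge(1-\alpha)u^2\ge u^2/e$, so $\varphi(X)\ge2\log u-2$. Thus
$$b_L(h)\ge\log u-1\ge\tfrac14\log(1+u).\qquad\square$$

## B Limitations and Future Work

**Limitations.** This work is theoretical and reports no experiments. The defects range over all policies, and the lower bounds need not be attained within a restricted parametrization such as independent Bernoulli edits. The audit of Theorem 4.2 is finite but not computationally efficient. The results concern objectives and their gradients; a detached credit rule need not be the gradient of an objective.

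**Future work.** The absolute constants in Theorem 4.1(iv) are not optimized. It also remains open whether normalized scores admit audits at a resolution below $L^3$ for a prescribed tolerance, and whether the gradient bound in Corollary 4.3(i) is sharp.
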